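\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\begin{document}

\title{Multivariate Representations of Marked Hawkes Processes with Super-Polynomial Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A marked Hawkes process can be approximated by an unmarked $K$-variate Hawkes process by dividing the mark space into $K$ cells. We show that this method has total variation error of order at least $K^{-1/d}$ for nondegenerate $d$-dimensional marks, and that far better representations exist once the mark distributions of the components may overlap. For smooth positive kernels with completely monotone decay, including the exponential and Omori laws, we construct stable $K$-variate representations whose error on $[0,T]$ is $O(TK^{-r})$ for every $r$. For the mark-separable exponential process the error is $O(Te^{-cK})$, which is optimal up to a logarithm in the exponent. For arbitrary decay in time we obtain the rate $K^{-2/d}$, and we prove that it cannot be improved when excitation starts after a delay.
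\end{abstract}

\section{Introduction}
Marked Hawkes processes \cite{Hawkes,Ogata} describe self-exciting events that carry a magnitude, a location or some other attribute. When the marks range over a continuum, it is natural to ask how well such a process can be represented by an unmarked Hawkes process with finitely many components. Davis, Kresin, Baeumer and Wang \cite{DKBW} divide the mark space into $K$ cells and assign one component to each. Their main result, Theorem 3.2 of \cite{DKBW}, states that under continuity assumptions the two conditional intensities can be made arbitrarily close in $L^1$ along a fixed realisation on a fixed window. It gives no rate, and it does not compare the laws of the two processes.

The closest result at the level of processes is due to Baars, Laeven and Mandjes \cite{BLM}. They average the parameters of a graphon Hawkes process over the cells of a partition and prove convergence, uniformly on compact sets in probability, as the partition is refined. Uda and Koyama \cite{UK} aggregate over cells in space and time and bound the errors in the mean and autocovariance. Khabou and Talbi \cite{KT} reduce dimension in another sense, replacing the temporal kernel by a sum of exponentials to obtain a Markov process.

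When the mark space is partitioned, the component of an event is a function of its mark. We drop this requirement: each component draws its marks from a density, and different densities may overlap. An analogue of kernel smoothing of this kind was suggested in the conclusion of \cite{DKBW}. Smoothing alone improves the rate from $K^{-1/d}$ to $K^{-2/d}$ and then meets an obstacle. Given its mark, an event now has a random component, so its number of children is overdispersed. Our main observation is that this overdispersion can be cancelled, to all orders, by changing the unobserved genealogy.

Several ingredients come from earlier work. The cluster representation is due to Hawkes and Oakes \cite{HO}, and the use of convolution algebras in Poisson approximation goes back to Le Cam \cite{LeCam}. Moment matching for upper bounds and rank arguments for lower bounds are familiar from the approximation of Gaussian mixtures \cite{GV,MWY}. Exponential self-excitation is known to be exchangeable with hidden randomness in another setting: Petrillo \cite{Petrillo} shows that an unmarked Hawkes process with a nonzero continuous kernel is a Cox process exactly when the kernel is exponential. The quadratic test in the proof of Theorem \ref{thm:lower}(ii) is a relative of the moment inequalities used there.

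\subsection{Our contribution}
We bound the total variation distance between the laws of the target and its representation, using one representation for all horizons. For smooth positive kernels with completely monotone decay the error falls faster than any power of $K$, in every mark dimension. For kernels made of $D$ exponential terms it falls like $\exp(-cK^{1/D})$, with no continuity assumption on the marks (Theorem \ref{thm:main}). The same rates hold for the stationary processes and for the $L^1$ distance between intensities considered in \cite{DKBW} (Corollary \ref{cor:int}). To our knowledge no super-polynomial rate was previously known.

Theorem \ref{thm:lower} shows that no choice of cells and parameters achieves this: every partition has error of order at least $K^{-1/d}$. It also shows that some condition on the temporal decay is needed, since for delayed excitation the optimal rate over all representations is exactly $K^{-2/d}$.

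Section \ref{sec:prelim} fixes notation, Section \ref{sec:results} states the results with sketches of their proofs, and Section \ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendices.

\section{Marked Hawkes Processes and Their Representations}\label{sec:prelim}
Let $\M$ be a standard Borel space with a finite measure $\mu$, and write $dx$ for $d\mu(x)$. The \emph{target} starts with an empty history at time $0$ and has conditional intensity
\begin{equation}\label{eq:target}
\lambda_{\rm HP}(t,x)=\nu(x)+\sum_{\ell:\,t_\ell<t}k(t-t_\ell,x,M_\ell),
\end{equation}
where $\nu\ge0$ is integrable and $k\geq0$ is measurable. We put $k_y=k(\cdot,\cdot,y)$. The non-separable model of \cite{DKBW} is the case $k(t,x,y)=g(t;\beta(y))\int f_2(x;\omega)\xi(y;\omega)\,d\mathbb P_2(\omega)$.

Immigrants arrive with intensity $\nu$, and an event with mark $y$ has a Poisson process of children with intensity $k_y$. Let $V(y)$ be the expected size of the cluster formed by this event and all its descendants, so that
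\begin{equation}\label{eq:V}
V(y)=1+\iint k(t,x,y)V(x)\,dt\,dx .
\end{equation}
We call a process \emph{stable} if its expected cluster sizes are bounded. This says that the mean offspring operator has spectral radius below one on bounded functions, and it gives a stationary version. The target is assumed stable throughout, with $V\le B$.

A \emph{$K$-type representation} consists of an unmarked Hawkes process with at most $K$ components,
\begin{equation}\label{eq:rep}
\lambda^{(i)}(t)=\lambda_{0i}+\sum_{j}\sum_{\ell:\,t_{\ell,j}<t}h_{ij}(t-t_{\ell,j}),
\end{equation}
together with probability densities $\varphi_i$ on $\M$. Here $\lambda_{0i}\geq 0$ and the $h_{ij}\geq0$ are locally integrable. Each event of type $i$ receives an independent mark with density $\varphi_i$, and only times and marks are recorded. The marks have no effect on the dynamics. We speak of a \emph{partition representation} if the $\varphi_i$ vanish outside pairwise disjoint sets $A_i$. The representations of \cite{DKBW} are of this kind, with $\varphi_i=\chi_{A_i}/\mu(A_i)$.

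Let $P_T$ and $Q_T$ be the laws on $[0,T]\times\M$ of the target and of a representation $Q$, and let $\norm{\cdot}$ denote the total variation norm. The error of $Q$ is
\[
\Delta(Q)=\sup_{T>0}\frac{\norm{P_T-Q_T}}{T}.
\]
The constants $c,C>0$ may depend on the target and may change from line to line. They never depend on $K$, and in the upper bounds they do not depend on $T$.

\section{Results}\label{sec:results}
We first describe the mechanism in the simplest case. We then state the existence theorems, and finally the lower bounds.

\subsection{The special case of Mark-Separable Exponential Processes}
\begin{example}\label{ex:sep}
Let $k(t,x,y)=\xi(y)\beta e^{-\beta t}f(x)$ with $f$ a density, and put $G(t)=1-e^{-\beta t}$. An event with mark $y$ is childless at age $t$ with probability $e^{-\xi(y)G(t)}$.

Suppose that the event is given a type $z$, normally distributed with mean $\xi(y)$ and small variance $\sigma^2$. Integrals against a normal density can be discretised with exponentially small error, which is the advantage over rounding $\xi(y)$. If $z$ is used as the productivity, however, the probability above acquires an unwanted factor $e^{\sigma^2G(t)^2/2}$. Using the age-dependent productivity $z+\sigma^2G(t)$ removes this factor exactly.

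There is still an excess of pairs of siblings. Because the exponential law has no memory, the younger of two siblings can equally be read as a child of the elder. The excess can therefore be removed by tilting the type of each child slightly downwards, by an amount depending on its delay. Lemma \ref{lem:square} is the exact identity behind this description.
\end{example}

\subsection{Non-separable Processes}
\begin{theorem}[Existence]\label{thm:main}
Let the target \eqref{eq:target} be stable.
\begin{itemize}
\item[(i)] Suppose that $\M\subset[0,1]^d$ and
\begin{equation}\label{eq:cm}
k(t,x,y)=\int_\R e^{s}\exp(-e^{s}t)\,b(s,x,y)\,\kappa(ds),
\end{equation}
where $\kappa$ is a probability measure with finite moments of all orders. Assume that $b$ is smooth on $\R\times[0,1]^{2d}$, that $\inf b>0$, and that $b$ and each of its derivatives are bounded. Then for every $r>0$ and all large $K$ there is a stable $K$-type representation with
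\[\Delta(Q)\le C_rK^{-r}.\]
\item[(ii)] Suppose that $\M$ is arbitrary and
\begin{equation}\label{eq:channels}
k(t,x,y)=\sum_{m=1}^D\xi_m(y)\,\beta_me^{-\beta_mt}f_m(x),
\end{equation}
where $\beta_m>0$, the $f_m$ are probability densities, and the $\xi_m$ are measurable with $\inf\xi_m>0$. Then for all large $K$ there is a stable $K$-type representation with
\[\Delta(Q)\le C\exp(-cK^{1/D}).\]
\end{itemize}
In both cases every $h_{ij}$ is a linear combination of at most two exponentials.
\end{theorem}

\begin{proof}[Proof Sketch]
Under \eqref{eq:channels} the descendants of an event with mark $y$ have law $\exp(\sum_m\xi_m(y)\Psi_m)$, where the $\Psi_m$ are signed measures and the exponential is taken with respect to superposition. This law is the Gaussian average over $z$ of $\exp\sum_m(z_m\Psi_m-\frac12\sigma_m^2\Psi_m^2)$. We rewrite $\Psi_m^2$ as an integral over a single child and replace the Gaussian law by a finite quadrature rule. The result is a genuine finite Hawkes process with nonnegative kernels, and a contraction argument propagates the quadrature error through the generations. The constants do not depend on $D$, so (i) follows by approximating \eqref{eq:cm} by \eqref{eq:channels}. See Appendices \ref{app:calculus} and \ref{app:main}.
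\end{proof}

\begin{example}
If $b$ does not depend on $s$, then \eqref{eq:cm} reads $k=g(t)b(x,y)$ with $g$ a mixture of exponential densities. A point mass $\kappa$ gives exponential decay. If $e^s$ has a gamma law with shape $p-1$ and rate $c$, we obtain the Omori law $g(t)=(p-1)c^{p-1}(c+t)^{-p}$, for any $p>1$. Taking $\mu$ to be the magnitude distribution and $b(x,y)=Ae^{\alpha y}$ shows that part (i) covers the stable ETAS model \cite{Ogata} with bounded magnitudes.
\end{example}

Let $\lambda_Q$ be the conditional intensity of $Q$ given the recorded times and marks, taken to be zero after histories of $Q$-density zero. As in \cite{DKBW}, we evaluate it along a realisation of the target.

\begin{corollary}[Intensities and stationary versions]\label{cor:int}
The representations in Theorem \ref{thm:main} can be chosen so that, for all $T>0$, both
\[
\E_P\min\left\{1,\norm{\lambda_{\rm HP}-\lambda_Q}_{L^1([0,T]\times\M)}\right\}
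\]
and the total variation distance between the stationary versions on $[0,T]$ are at most $C_rTK^{-r}$ in case (i), and at most $CT\exp(-cK^{1/D})$ in case (ii).
\end{corollary}

The next theorem places no restriction on the shape of the temporal decay.

\begin{theorem}[General kernels]\label{thm:general}
Let the target be stable.
\begin{itemize}
\item[(i)] If $\{k_y:y\in\M\}$ is relatively compact in $L^1((0,\infty)\times\M)$, there are stable partition representations with $\varphi_i=\chi_{A_i}/\mu(A_i)$ and arbitrarily small $\Delta(Q)$.
\item[(ii)] Let $\M=[0,1]^d$ with Lebesgue measure. Suppose that $\nu$ and $k(t,\cdot,\cdot)$ are $C^2$, and that the derivatives of $k(t,\cdot,\cdot)$ of orders $0,1,2$ are bounded by an integrable function of $t$. For all large $K$ there is a stable $K$-type partition representation with $\Delta(Q)\le CK^{-1/d}$, and a stable $K$-type representation with $\Delta(Q)\le CK^{-2/d}$.
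\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
The statements about partitions follow from a perturbation bound for cluster laws. For the rate $K^{-2/d}$ we replace the indicators $\chi_{A_i}$ by multilinear hat functions. Appendix \ref{app:general} proves this theorem and Corollary \ref{cor:int}.
\end{proof}

The assumptions of \cite{DKBW} make $y\mapsto k_y$ continuous on a compact space, by Scheff\'e's lemma. For stable targets, part (i) therefore confirms two conjectures made there: convergence in law, and stationarity of the representation under stochastic productivity. Part (i) is close in spirit to \cite{BLM} and is included for comparison.

\subsection{Lower bounds}
\begin{theorem}[Optimality]\label{thm:lower}
Let $\M=[0,1]^d$ with Lebesgue measure and $k(t,x,y)=g(t)b(x,y)$, where $g$ is a probability density and $\nu,b$ are positive and $C^1$. Suppose that the functions $\partial_{y_1}b(\cdot,y_0),\dots,\partial_{y_d}b(\cdot,y_0)$ are linearly independent for some interior point $y_0$. In each case below there are $T,c,C>0$ such that the bound holds for every $K\geq1$ and every $K$-type representation, stable or not.
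\begin{itemize}
\item[(i)] If $Q$ is a partition representation, then $\norm{P_T-Q_T}\ge cK^{-1/d}$.
\item[(ii)] If $g$ vanishes near $0$, then $\norm{P_T-Q_T}\ge cK^{-2/d}$.
\item[(iii)] If $g$ is bounded and $\xi(y)=\int b(x,y)\,dx$ is not constant, then $\norm{P_T-Q_T}\ge \exp(-CK\log(K+1))$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Under a partition, the law of what follows the first event depends on its mark only through one of $K$ cells. Under a delay, a quadratic test detects overdispersion that no change of genealogy can hide. In general, the density of observing exactly one event has rank at most $K$ as a function of time and mark. See Appendix \ref{app:lower}.
\end{proof}

Part (i) allows arbitrary densities within the cells and arbitrary kernels, so the gain in Theorem \ref{thm:main} is due to overlap. For Example \ref{ex:sep} on $[0,1]$, with $\nu,f,\xi$ positive and $C^2$ and $\xi$ not constant, the three theorems give, for large $K$,
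\[
\inf_{\text{partitions}}\Delta(Q)\asymp\frac1K,
\qquad
e^{-CK\log K}\le\inf_{\text{all }Q}\Delta(Q)\le e^{-cK}.
\]

\section{Conclusion}\label{sec:conclusion}
Allowing the components to share marks changes the approximation problem. For smooth positive kernels with completely monotone decay, $T^{\epsilon}$ components reproduce the law on $[0,T]$ as $T\to\infty$, for any $\epsilon>0$. In the separable exponential case $O(\log T)$ components suffice.

The gain has a price. The types are not determined by the data, and the densities $\varphi_i$ in Theorem \ref{thm:main} depend on the target. Our results concern approximation and make no claim about estimation. We also leave open the factor $\log K$ in the last display, and the optimal rate for exponential kernels with a mark-dependent decay rate $\beta(y)$, for which we prove only Theorem \ref{thm:general}.

\appendix
\section{Comparison of Cluster Laws}\label{app:calculus}
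Let $\A$ be the space of finite signed measures on the finite point configurations in $[0,\infty)\times\M$. With the total variation norm and convolution under superposition, $\A$ is a commutative Banach algebra. Its unit $\one$ is the point mass at the empty configuration. Let $[x]$ be the point mass at the configuration $\{(0,x)\}$, and let $S_t$ be the shift by $t\geq0$, an isometric homomorphism of $\A$. Integrals of $\A$-valued families are taken setwise.

If $U\in\A$ is nonnegative with mass $|U|$, then $\exp(U-|U|\one)$ is the law of a Poisson superposition of configurations, and so has norm one. We call $U-|U|\one$ a \emph{Poisson exponent}. We will use the identity
\begin{equation}\label{eq:duhamel}
e^X-e^Y=(X-Y)\int_0^1e^{sX}e^{(1-s)Y}\,ds .
\end{equation}

Targets and representations are both instances of a \emph{labelled model}. Immigrants have mark $x$ and label $j$ according to a finite rate measure $I(dx,dj)$. An event with label $j$ has a Poisson process of children with intensity $H_j(dt,dx,dj')$. For a target the label is the mark. For a representation it is the type, and $I$ and $H_j$ have densities $\lambda_{0i}\varphi_i(x)$ and $h_{ij}(t)\varphi_i(x)$.

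In a stable model the strict descendants of an event with label $j$ at time $0$ have law $e^{\Lambda_j}$, where
\begin{equation}\label{eq:fixed}
\Lambda_j=\int\big(S_t([x]e^{\Lambda_{j'}})-\one\big)H_j(dt,dx,dj').
\end{equation}
The \emph{cluster exponent} of the model is $\int([x]e^{\Lambda_j}-\one)\,I(dx,dj)$. We denote it by $\Gamma$ for the target and by $\Gamma_Q$ for a representation. The law $P_T$ is the image of $\exp(\int_0^TS_t\Gamma\,dt)$ under restriction to $[0,T]$, and likewise for $Q_T$. Thus \eqref{eq:duhamel} gives
\begin{equation}\label{eq:window}
\Delta(Q)\le\norm{\Gamma-\Gamma_Q}.
\end{equation}
For the target, write $\Pi_x$ for the law of the strict descendants of mark $x$, and put
\[
\Psi(w)=\iint w(t,x)\big(S_t([x]\Pi_x)-\one\big)\,dt\,dx .
\]
Then $\norm{\Psi(w)}\le2\norm w_1$ and $\Pi_y=e^{\Psi(k_y)}$, and $\Psi(w)$ is a Poisson exponent when $w\geq0$.

\begin{lemma}\label{lem:compare}
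Consider a labelled model with cluster exponent $\Gamma'$. Suppose that a measurable function $W$ of the label satisfies $1\le W\le R$ and
\begin{equation}\label{eq:drift}
\int W(j')\,H_j(dt,dx,dj')\le W(j)-\tfrac12\quad\text{for all }j .
\end{equation}
Then the expected cluster sizes are at most $2R$. Let $(\Phi_j)$ be a bounded measurable family in $\A$ such that $\norm{e^{s\Phi_j}}\le1+1/(4R)$ for $0\le s\le1$. If $(\Phi_j)$ satisfies \eqref{eq:fixed} up to an error of norm at most $\rho$ for every $j$, then
\[
\Big\|\Gamma'-\int([x]e^{\Phi_j}-\one)\,I(dx,dj)\Big\|\le5R^2|I|\,\rho .
\]
\end{lemma}
\begin{proof}
By induction on the number of generations, the expected size of a cluster with root $j$ is at most $2W(j)$. The quantity $\theta=\sup_j\norm{\Phi_j-\Lambda_j}/W(j)$ is finite, and \eqref{eq:duhamel} gives
\[
\norm{e^{\Phi_j}-e^{\Lambda_j}}\le\Big(1+\frac1{4R}\Big)\theta W(j).
\]
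The right side of \eqref{eq:drift} is at most $(1-\frac1{2R})W(j)$. Subtracting the equations for $\Phi_j$ and $\Lambda_j$, we obtain
\[
\theta\le\rho+\Big(1+\frac1{4R}\Big)\Big(1-\frac1{2R}\Big)\theta\le\rho+\Big(1-\frac1{4R}\Big)\theta .
\]
Hence $\theta\le4R\rho$ and $\norm{e^{\Phi_j}-e^{\Lambda_j}}\le5R^2\rho$. Now integrate against $I$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $(\nu',k')$ define a second process of the form \eqref{eq:target}, with cluster exponent $\Gamma'$. Suppose that $\norm{\nu-\nu'}_1\le\delta$ and $\sup_y\|k_y-k'_y\|_1\le\delta$, where $\delta\le1/(2B)$. Then its expected cluster sizes are at most $2B$, and $\norm{\Gamma-\Gamma'}\le C\delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:V}, the second process satisfies \eqref{eq:drift} with $W=V$ and $R=B$. Apply Lemma \ref{lem:compare} with $\Phi_y=\Psi(k_y)$, for which the error in \eqref{eq:fixed} is $\|\Psi(k_y-k_y')\|\le2\delta$. Finally, $\int\nu'(x)([x]\Pi_x-\one)\,dx$ is within $2\delta$ of $\Gamma$.
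\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Assume for now that $k$ has the form \eqref{eq:channels}. Put $e_m(t,x)=\beta_me^{-\beta_mt}f_m(x)$ and $\Psi_m=\Psi(e_m)$. Then $\norm{\Psi_m}\le2$ and $\Pi_y=\exp(\sum_m\xi_m(y)\Psi_m)$.

\begin{lemma}\label{lem:square}
For every $m$,
\[
\tfrac12\Psi_m^2=\iint e_m(t,x)\Big\{e^{-\beta_mt}S_t([x]\Pi_x\Psi_m)-(1-e^{-\beta_mt})\big(S_t([x]\Pi_x)-\one\big)\Big\}\,dt\,dx .
\]
\end{lemma}
\begin{proof}
Let $Y(t)=\int e_m(t,x)(S_t([x]\Pi_x)-\one)\,dx$. Then $\Psi_m=\int_0^\infty Y$, and the exponential form of $e_m$ gives $\int_t^\infty Y=e^{-\beta_mt}S_t\Psi_m$. By commutativity,
\begin{align*}
\tfrac12\Psi_m^2&=\int_0^\infty Y(t)\Big(\int_t^\infty Y\Big)dt\\
&=\iint e_m(t,x)e^{-\beta_mt}S_t([x]\Pi_x\Psi_m)\,dt\,dx-\int_0^\infty\beta_me^{-\beta_mt}\Big(\int_t^\infty Y\Big)dt .
\end{align*}
By Fubini's theorem the last integral equals $\int_0^\infty(1-e^{-\beta_ms})Y(s)\,ds$.
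\end{proof}

\begin{lemma}\label{lem:quad}
Let $N\geq1$ be an integer and $L=2\sqrt N$. There is a probability measure $\pi$ on $[-L,L]^D$ with at most $\binom{D+N}{N}$ atoms and the following property. Suppose that $X_1,\dots,X_D\in\A$ satisfy $\sum_m\norm{X_m}\le q\sqrt N$ with $q\le1$. Put $\mathcal G=\exp(\frac12\sum_mX_m^2)$ and $\varepsilon=2(e^2q)^N$. Then
\[
\Big\|\sum_\eta\pi(\eta)e^{\langle\eta,X\rangle}-\mathcal G\Big\|\le\varepsilon,\qquad
\Big\|\sum_\eta\pi(\eta)\eta_me^{\langle\eta,X\rangle}-X_m\mathcal G\Big\|\le L\varepsilon .
\]
\end{lemma}
\begin{proof}
The $N$-point Gauss--Hermite rule has positive weights and reproduces the standard normal moments up to order $2N-1$. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$, so they lie in $[-L,L]$. Take the $D$-fold product of this rule. By Carath\'eodory's theorem it can be reduced to at most $\binom{D+N}N$ of its atoms without changing the moments of total degree at most $N$. This defines $\pi$.

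For a standard normal vector $\eta$, the expectations of $e^{\langle\eta,X\rangle}$ and $\eta_me^{\langle\eta,X\rangle}$ are $\mathcal G$ and $X_m\mathcal G$. Both differences are therefore power series in $X$ with no terms of degree below $N$. Their homogeneous parts are bounded in norm by those of
\[
e^{L\varrho}+e^{\varrho^2/2}\qquad\text{and}\qquad Le^{L\varrho}+\varrho e^{\varrho^2/2},
\]
respectively, at $\varrho=q\sqrt N$. The terms of degree at least $N$ sum to at most $q^N$ times the values at $\varrho=\sqrt N$, and these values are at most $2e^{2N}$ and $2Le^{2N}$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $k$ have the form \eqref{eq:channels}, with $V\le B$ and $\xi_m\ge w_m>0$. There are $a_0,C>0$, depending only on $B$ and $\norm\nu_1$, for which the following holds. Let $0<a\le a_0$ and $N\geq1$. Let $A_1,\dots,A_n$ be a measurable partition of $\M$ such that each $\xi_m$ varies by at most $a^2w_m/D$ on each cell. Then there is a representation $Q$ with at most $(2D+1)n\binom{D+N}N$ types, expected cluster sizes at most $4B$ and total immigration rate at most $C$, such that
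\[
\norm{\Gamma-\Gamma_Q}\le C\big(e^2(2+B)a\big)^N .
\]
\end{proposition}
\begin{proof}
Put $v_m=\int f_mV\ge1$. By \eqref{eq:V},
\begin{equation}\label{eq:sumw}
\sum_mw_m\le\sum_mw_mv_m\le\sum_m\xi_m(y)v_m=V(y)-1\le B .
\end{equation}
Let $L$ and $\pi$ be as in Lemma \ref{lem:quad}, and set
\[
q=(2+B)a,\qquad\varepsilon=2(e^2q)^N,\qquad\sigma_m=aw_m/L .
\]
We take $a_0$ so small that $e^2q\le1$. Then $a\le1/3$, $aB\le1$ and $\varepsilon\le2e^2q$. We will decrease $a_0$ twice more.

\medskip\noindent\emph{Step 1: quadrature for the descendant law.}
Choose a point $y_i$ in each nonempty cell. For $x\in A_i$ put $u_m(x)=(\xi_m(x)-\xi_m(y_i))/\sigma_m$, so that $|u_m(x)|\le aL/D$. For each atom $\eta$ of $\pi$ define
\begin{align*}
p_{i\eta}(x)&=\chi_{A_i}(x)\,\pi(\eta)\exp\big(\langle\eta,u(x)\rangle-\tfrac12|u(x)|^2\big),\\
z^{i\eta}_m&=\xi_m(y_i)+\sigma_m\eta_m,\qquad
\Phi_{i\eta}=\sum_m\big(z_m^{i\eta}\Psi_m-\tfrac12\sigma_m^2\Psi_m^2\big).
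\end{align*}
Since $|\sigma_m\eta_m|\le aw_m$, we have
\begin{equation}\label{eq:z}
z_m^{i\eta}\ge(1-a)w_m,\qquad|z_m^{i\eta}-\xi_m(x)|\le2aw_m\quad(x\in A_i).
\end{equation}
In particular $\sum_mz_m^{i\eta}\Psi_m$ is a Poisson exponent. Hence, for $0\le s\le1$ and after decreasing $a_0$,
\begin{equation}\label{eq:gamma}
\norm{e^{s\Phi_{i\eta}}}\le\exp\Big(2\sum_m\sigma_m^2\Big)\le e^{a^2B^2/2}\le1+\frac1{8B}.
\end{equation}

Fix $x\in A_i$ and let $X_m=u_m(x)\one+\sigma_m\Psi_m$. Then $\sum_m\norm{X_m}\le aL+2aB/L\le q\sqrt N$. Moreover $p_{i\eta}(x)e^{\Phi_{i\eta}}=\pi(\eta)e^{\langle\eta,X\rangle}F$, where
\[
F=e^{-|u(x)|^2/2}\exp\sum_m\big(\xi_m(y_i)\Psi_m-\tfrac12\sigma_m^2\Psi_m^2\big).
\]
As in \eqref{eq:gamma} we have $\norm F\le2$, and expanding the squares in $\mathcal G$ gives $F\mathcal G=\Pi_x$. Lemma \ref{lem:quad} and the bound $|u_m|\le L$ now yield, for every $x$,
\begin{align}
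\Big\|\sum_{i,\eta}p_{i\eta}(x)e^{\Phi_{i\eta}}-\Pi_x\Big\|&\le2\varepsilon,\label{eq:q0}\\
\Big\|\sum_{i,\eta}p_{i\eta}(x)(\eta_m-u_m(x))e^{\Phi_{i\eta}}-\sigma_m\Psi_m\Pi_x\Big\|&\le4L\varepsilon .\label{eq:q1}
\end{align}
The measures $e^{\Phi_{i\eta}}$ and $\Pi_x$ have total mass one, and $\Psi_m$ has total mass zero. Taking total masses gives
\begin{equation}\label{eq:mass}
\Big|\sum_{i,\eta}p_{i\eta}(x)-1\Big|\le2\varepsilon,\qquad
\Big|\sum_{i,\eta}p_{i\eta}(x)(\eta_m-u_m(x))\Big|\le4L\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 2: the representation.}
The types are $\tau=(i,\eta,0)$ and $\tau=(i,\eta,m,\pm)$ with $1\le m\le D$. Define
\[
\tilde\varphi_{(i,\eta,0)}=\nu\,p_{i\eta},\qquad
\tilde\varphi_{(i,\eta,m,\pm)}=f_m\,p_{i\eta}\Big(1\pm\frac{\eta_m-u_m}{2L}\Big).
\]
These functions are integrable, and they are nonnegative because $|\eta_m-u_m|\le2L$. Put $c_\tau=\int\tilde\varphi_\tau$ and $\varphi_\tau=\tilde\varphi_\tau/c_\tau$, discarding any type with $c_\tau=0$.

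A type $\tau=(i,\eta,0)$ has background rate $c_\tau$ and is not excited by any type. A type $\tau=(i,\eta,m,\pm)$ has background rate zero. If $\tau'$ is any type beginning with $(i',\eta')$, and $z=z^{i'\eta'}$, then $\tau'$ excites $\tau=(i,\eta,m,\pm)$ through
\[
h_{\tau\tau'}(t)=\tfrac12c_\tau\beta_me^{-\beta_mt}\Big[z_m+\sigma_m^2(1-e^{-\beta_mt})\mp2aw_me^{-\beta_mt}\Big].
\]
This is a combination of two exponentials. It is nonnegative by \eqref{eq:z}, since $a\le1/3$. Summing over $m$ and the sign, the children of $\tau'$ whose type begins with $(i,\eta)$ have intensity
\begin{equation}\label{eq:children}
p_{i\eta}(x)\sum_me_m(t,x)\Big[z_m+\sigma_m^2(1-e^{-\beta_mt})-\sigma_me^{-\beta_mt}(\eta_m-u_m(x))\Big]
\end{equation}
in $(t,x)$.

\medskip\noindent\emph{Step 3: stability.}
For a type beginning with $(i,\eta)$, set $W=1+\sum_mz_m^{i\eta}v_m$. By \eqref{eq:sumw} and \eqref{eq:z},
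\[
1\le W\le(1+2a)V(x)\le2B\qquad(x\in A_i).
\]
The bracket in \eqref{eq:children} is at most $z_m+3aw_m$. By \eqref{eq:mass}, the left side of \eqref{eq:drift} for the parent $\tau'$ is therefore at most
\[
(1+2\varepsilon)(1+2a)\sum_m(z_m+3aw_m)v_m\le(1+2\varepsilon)(1+2a)\big(W(\tau')-1+3aB\big).
\]
After decreasing $a_0$ again, this is at most $W(\tau')-\frac12$. So \eqref{eq:drift} holds with $R=2B$.

\medskip\noindent\emph{Step 4: the error.}
Assign $\Phi_{i\eta}$ to every type beginning with $(i,\eta)$, and insert this family in the right side of \eqref{eq:fixed} for the parent $\tau'$. We obtain the integral of $S_t([x]e^{\Phi_{i\eta}})-\one$ against \eqref{eq:children}, summed over $(i,\eta)$. By \eqref{eq:q0}--\eqref{eq:mass}, this differs from
\[
\sum_m\iint e_m(t,x)\Big\{\big(z_m+\sigma_m^2(1-e^{-\beta_mt})\big)\big(S_t([x]\Pi_x)-\one\big)-\sigma_m^2e^{-\beta_mt}S_t([x]\Pi_x\Psi_m)\Big\}dt\,dx
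\]
by at most $\sum_m\{4\varepsilon(z_m+\sigma_m^2)+8L\varepsilon\sigma_m\}\le C\varepsilon$ in norm. By Lemma \ref{lem:square}, the displayed expression equals $\sum_m(z_m\Psi_m-\frac12\sigma_m^2\Psi_m^2)=\Phi_{i'\eta'}$.

In view of \eqref{eq:gamma}, Lemma \ref{lem:compare} applies with $\rho=C\varepsilon$ and $|I|\le(1+2\varepsilon)\norm\nu_1$. It shows that $\Gamma_Q$ is within $C\varepsilon$ of
\[
\int\nu(x)\sum_{i,\eta}p_{i\eta}(x)\big([x]e^{\Phi_{i\eta}}-\one\big)\,dx .
\]
By \eqref{eq:q0} and \eqref{eq:mass}, this is within $4\varepsilon\norm\nu_1$ of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $w_m=\inf\xi_m$ and fix $a\le a_0$ with $e^2(2+B)a\le e^{-1}$. Each $\xi_m$ is bounded by \eqref{eq:sumw}. Cutting the range of $(\xi_1,\dots,\xi_D)$ into small boxes therefore gives an admissible finite partition, independent of $N$. Proposition \ref{prop:key} provides a representation with at most $C(N+1)^D$ types and $\norm{\Gamma-\Gamma_Q}\le Ce^{-N}$. Choose the largest $N$ allowed by $K$ and use \eqref{eq:window}.
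\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $N\geq2$, put $p=N^2$, and let $J$ be a large integer. Implied constants may depend on $N$ but not on $J$. We first approximate $k$ by a kernel of the form \eqref{eq:channels}.

Let $E_s(t)=e^s\exp(-e^st)$. By scaling, $\|\partial_s^jE_s\|_1$ is finite and independent of $s$. So $s\mapsto E_s(t)b(s,x,y)$ has bounded derivatives of every order in $L^1(dt\,dx)$, uniformly in $y$. Divide $[-J,J)$ into intervals of length $1/J$. On each interval, use Carath\'eodory's theorem to replace $\kappa$ by a nonnegative measure with at most $p$ atoms and the same moments of orders $0,\dots,p-1$. Move the mass outside $[-J,J)$ to $s=0$; by Markov's inequality this mass is $O(J^{-p})$. By Taylor's theorem, $k_y$ is then within $O(J^{-p})$ in $L^1$, uniformly in $y$, of a sum of $O(J^2)$ terms
\[
\kappa_lE_{s_l}(t)\,b(s_l,x,y),\qquad\kappa_l>0,\quad\sum_l\kappa_l=1 .
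\]

Next divide $[0,1]^d$ into $J^d$ equal cubes. On the cube with lowest corner $x_0$, put $\zeta=J(x-x_0)\in[0,1]^d$. Up to a uniform error $O(J^{-p})$, the function $b(s_l,\cdot,y)$ equals its Taylor polynomial
\[
b_0(y)+\sum_{1\le|\alpha|<p}b_\alpha(y)\zeta^\alpha
=\sum_{1\le|\alpha|<p}\ \sum_\pm\frac12\Big(\frac{b_0(y)}{p'}\pm b_\alpha(y)\Big)(1\pm\zeta^\alpha).
\]
Here $p'$ is the number of multi-indices in the sum, $b_0(y)=b(s_l,x_0,y)$, and $b_\alpha=O(1/J)$. For large $J$ the coefficients on the right are at least $\inf b/(4p')$. They are Lipschitz in $y$, uniformly in $J$, $l$ and the cube. The functions $1\pm\zeta^\alpha$, restricted to the cube, are nonnegative. Normalise them to densities with respect to $\mu$, discarding those with integral zero.

We have obtained a kernel $k'$ of the form \eqref{eq:channels} and numbers $w_m>0$ such that
\begin{gather*}
D=O(J^{d+2}),\qquad\sup_y\|k_y-k'_y\|_1=O(J^{-p}),\\
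\xi_m\ge w_m,\qquad|\xi_m(x)-\xi_m(y)|\le Cw_m|x-y| .
\end{gather*}
By Lemma \ref{lem:perturb}, for large $J$ the process $(\nu,k')$ has expected cluster sizes at most $2B$, and its cluster exponent is within $O(J^{-p})$ of $\Gamma$.

Apply Proposition \ref{prop:key} to this process with $a=J^{-N}$. A grid with mesh of order $a^2/D$ gives an admissible partition with $n=O((D/a^2)^d)$ cells. The number of types is
\[
O\big(D^{1+d+N}J^{2dN}\big)\le J^{C_dN}
\]
for large $J$, where $C_d$ depends only on $d$. The total error is $\norm{\Gamma-\Gamma_Q}=O(J^{-N^2})$. Given $K$, take $J=\lfloor K^{1/(C_dN)}\rfloor$, which gives the error $O(K^{-N/C_d})$. Choose $N\ge C_dr$ and use \eqref{eq:window}.
\end{proof}

\section{Proofs of Corollary \ref{cor:int} and Theorem \ref{thm:general}}\label{app:general}
\begin{proof}[Proof of Corollary \ref{cor:int}]
Appendix \ref{app:main} bounds $\norm{\Gamma-\Gamma_Q}$, and the two rates are unchanged by a square root after adjusting $r$ and $c$. It therefore suffices to bound both quantities by $CT\norm{\Gamma-\Gamma_Q}^{1/2}$ when $\norm{\Gamma-\Gamma_Q}\le1$.

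For the intensities, write $\lambda=\lambda_{\rm HP}$ and $\delta=\frac12\norm{P_T-Q_T}$. With integrals over $[0,T]\times\M$, put
\[
\mathcal H=\tfrac12\iint(\sqrt\lambda-\sqrt{\lambda_Q})^2,\qquad\mathcal I=\iint\lambda .
\]
The Janossy density of a process with intensity $\lambda$ is $\prod_\ell\lambda(t_\ell,M_\ell)\exp(-\iint\lambda)$ \cite[Proposition 7.3.III]{DVJ}. Let $Z$ be the ratio of the Janossy density of $Q_T$ to that of $P_T$. Then $\sqrt Ze^{\mathcal H}$ is the corresponding ratio for the intensity $\sqrt{\lambda\lambda_Q}$, so $\E_P[\sqrt Ze^{\mathcal H}]\le1$. Also $\E_P\sqrt Z\ge\E_P\min(1,Z)=1-\delta$. Hence
\[
\E_P[\sqrt Z\,\mathcal H]\le\delta,\qquad P(Z<\tfrac14)\le\tfrac43\delta .
\]
By the Cauchy--Schwarz inequality, $\norm{\lambda-\lambda_Q}_1\le2\mathcal H+2\sqrt{2\mathcal H\mathcal I}$. Splitting according to whether $Z<\frac14$, we get
\[
\E_P\min\{1,\norm{\lambda-\lambda_Q}_1\}\le6\delta+4\sqrt{\delta\,\E_P\mathcal I}.
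\]
Now use $\E_P\mathcal I\le B\norm\nu_1T$ and \eqref{eq:window}.

For the stationary versions, let $\Gamma^+$ and $\Gamma_Q^+$ be the restrictions of the exponents to nonempty configurations. These are the rate measures of the clusters. A cluster $\omega$ with $|\omega|$ points meets $[0,T]$ for a set of starting times of measure at most $T|\omega|$. By \eqref{eq:duhamel}, the stationary laws on $[0,T]$ differ by at most
\[
2T\int|\omega|\,d|\Gamma^+-\Gamma_Q^+|\le2T\norm{\Gamma-\Gamma_Q}^{1/2}\Big(\int|\omega|^2\,d(\Gamma^++\Gamma_Q^+)\Big)^{1/2}.
\]
The size $n_j$ of a cluster with root $j$ satisfies $\E n_j^2=(\E n_j)^2+\int\E n_{j'}^2\,dH_j$. Iterating over the generations gives $\E n_j^2\le(\sup_{j'}\E n_{j'})^3$. The expected cluster sizes and immigration rates are bounded uniformly in $K$ by Proposition \ref{prop:key}, so the last integral is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
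(i) Choose a finite $\delta$-net of $\{k_y\}$, and partition $\M$ according to a net point within $\delta$ of $k_y$. Refine this finite partition until averaging in $x$ over the cells changes $\nu$ and each net point by at most $\delta$ in $L^1$. Let $\nu'$ be the average of $\nu$, and let $k_y'$ be the average of the net point assigned to $y$. After null cells are discarded, $(\nu',k')$ is a partition representation with uniform densities. Apply Lemma \ref{lem:perturb} with $2\delta$, and then \eqref{eq:window}.

(ii) Freezing $x$ and $y$ at the centres of $J^d$ equal cubes changes $\nu$ and each $k_y$ by $O(1/J)$ in $L^1$. Lemma \ref{lem:perturb} then gives the bound for partitions.

For the second bound, let $x_i$ be the $(J+1)^d$ nodes of the grid with mesh $1/J$. Let $p_i$ be the multilinear hat function at $x_i$, and $c_i=\int p_i$. Set
\[
\varphi_i=p_i/c_i,\qquad\lambda_{0i}=c_i\nu(x_i),\qquad h_{ij}(t)=c_ik(t,x_i,x_j).
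\]
By \eqref{eq:V} the function $V$ is Lipschitz, so
\[
\sum_iV(x_i)\int h_{ij}=V(x_j)-1+O(1/J).
\]
Thus \eqref{eq:drift} holds for large $J$ with $W(j)=V(x_j)$.

We have $\sum_ip_i(x)=1$ and $\sum_ip_i(x)x_i=x$. Taylor's theorem therefore gives
\[
\Big\|\sum_ip_i(x)F(x_i)-F(x)\Big\|\le CJ^{-2}\norm F_{C^2}
\]
for every $C^2$ function $F$ with values in a Banach space. By dominated convergence $y\mapsto k_y$ is $C^2$ into $L^1$, so $y\mapsto\Pi_y=e^{\Psi(k_y)}$ is $C^2$ into $\A$.

Take $\Phi_j=\Psi(k_{x_j})$, and apply the interpolation bound to $F(x)=k(t,x,x_j)\Pi_x$ and $F(x)=k(t,x,x_j)$. After integration in $(t,x)$, the error in \eqref{eq:fixed} is $O(J^{-2})$. Applied to $\nu(x)\Pi_x$ and $\nu(x)$, the same bound shows that $\int\sum_i p_i(x)\nu(x_i)([x]\Pi_{x_i}-\one)\,dx$ is within $O(J^{-2})$ of $\Gamma$. Lemma \ref{lem:compare} and \eqref{eq:window} complete the proof.
\end{proof}

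\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $G(t)=\int_0^tg$ and $\xi(y)=\int b(x,y)\,dx$. On $[0,T]$, the target has exactly one point $(s,y)$, or exactly two points $(s,y)$ and $(t,x)$ with $s<t$, with respective densities
\begin{align*}
p_1(s,y)&=\nu(y)\exp\{-T\norm\nu_1-\xi(y)G(T-s)\},\\
p_2(s,y,t,x)&=p_1(s,y)\big(\nu(x)+g(t-s)b(x,y)\big)e^{-\xi(x)G(T-t)} .
\end{align*}
Let $q_1$ and $q_2$ be the corresponding densities for $Q$. The $L^1$ distances between $p_1,q_1$ and between $p_2,q_2$ are at most $\norm{P_T-Q_T}$.

By linear independence there are distinct interior points $x_1,\dots,x_d$ for which the matrix $(\partial_{y_j}b(x_l,y_0))_{l,j}$ is invertible. For small disjoint balls $O_l$ around these points, the map
\[
F(y)=\Big(\int_{O_l}b(x,y)\,dx\Big)_{l\le d}
\]
is bi-Lipschitz on a cube $U$ around $y_0$. Write $\boldsymbol\nu=(\int_{O_l}\nu)_{l\le d}$.

Fix $\theta_0>0$. For any $\theta\geq\theta_0$, any $v\in\R^d$, any set $\mathcal C\subset\R^d$ of at most $K$ points, and $j\in\{1,2\}$,
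\begin{equation}\label{eq:quant}
\int_U\min\{1,\operatorname{dist}(v+\theta F(y),\mathcal C)\}^j\,dy\ge cK^{-j/d}.
\end{equation}
Indeed, the set where the distance is at most $\rho$ has volume at most $CK\rho^d$. This is less than half the volume of $U$ when $\rho$ is a small multiple of $K^{-1/d}$.

\begin{proof}[Proof of (i)]
Choose $T$ with $G(T/2)>0$. Multiply $p_2$ by the bounded function $e^{\xi(x)G(T-t)}$ and integrate over $t\in(s,T]$ and $x\in O_l$. The result is the $l$th coordinate of $p_1(s,y)\mathbf m(s,y)$, where
\[
\mathbf m(s,y)=(T-s)\boldsymbol\nu+G(T-s)F(y).
\]
For a partition representation and $y\in A_i$, both $q_1$ and $q_2$ equal $\lambda_{0i}\varphi_i(y)$ times a factor that does not depend on $y$. In the case of $q_1$ this factor is positive. The same operation applied to $q_2$ therefore gives $q_1(s,y)\mathbf c(s,y)$, where $\mathbf c(s,\cdot)$ takes at most $K$ values.

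Since $\mathbf m$ is bounded,
\[
\iint q_1|\mathbf m-\mathbf c|\le\iint|\mathbf m|\,|q_1-p_1|+\iint|p_1\mathbf m-q_1\mathbf c|\le C\norm{P_T-Q_T}.
\]
Hence $\iint p_1\min\{1,|\mathbf m-\mathbf c|\}\le C\norm{P_T-Q_T}$. The density $p_1$ is bounded below. Restrict the integral to $s\le T/2$ and $y\in U$, and apply \eqref{eq:quant} with $j=1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $t_0=\sup\{t:G(t)=0\}>0$ and $T=3t_0/2$. Let $\mathcal E$ be the event that $[0,t_0]$ contains exactly one point $(s,y)$, and that $s\le t_0/4$ and $y\in U$. Define three further events for the interval $(t_0,T]$:
\begin{itemize}
\item $E_0$: it contains no point;
\item $E_l$: it contains exactly one point, whose mark is in $O_l$;
\item $E_{ll}$: it contains exactly two points, both with marks in $O_l$.
\end{itemize}
Put $\mathbf m(s,y)=\frac12t_0\boldsymbol\nu+G(T-s)F(y)$, with coordinates $m_l$, and consider the bounded statistic
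\[
\mathcal T=\chi_{\mathcal E}\sum_{l=1}^d\big(2\chi_{E_{ll}}-2m_l\chi_{E_l}+m_l^2\chi_{E_0}\big).
\]

Under the target, no point of $(t_0,T]$ can have a child in that interval. Given $\mathcal E$ and $(s,y)$, the points of $(t_0,T]$ thus form a Poisson process with mean $m_l$ on $(t_0,T]\times O_l$. It follows that $\E_P\mathcal T=0$.

Under $Q$, condition in addition on the type $i$ of the first point. The points of $(t_0,T]$ then form a Poisson superposition of clusters, cut off at $T$, whose law depends only on $(s,i)$. Let $\pi_0$ be the conditional probability of $E_0$. Let $c_l(s,i)$ be the mean number of these clusters that consist of a single point with mark in $O_l$. The conditional probability of $E_l$ is $\pi_0c_l$, and that of $E_{ll}$ is at least $\pi_0c_l^2/2$. So the conditional mean of $\mathcal T$ is at least $\pi_0\sum_l(m_l-c_l)^2$.

Let $\mathcal C_s$ be the set of the at most $K$ vectors $(c_l(s,i))_{l\le d}$, and put
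\[
\mathcal T'=\chi_{\mathcal E\cap E_0}\min\{1,\operatorname{dist}(\mathbf m(s,y),\mathcal C_s)\}^2 .
\]
We have shown that $\E_Q\mathcal T\ge\E_Q\mathcal T'$. Therefore
\[
C\norm{P_T-Q_T}\ge\E_Q\mathcal T-\E_P\mathcal T\ge\E_P\mathcal T'-\norm{P_T-Q_T}.
\]
On $\mathcal E\cap E_0$ the density of $(s,y)$ under the target is $p_1$, and $G(T-s)\ge G(5t_0/4)>0$. Thus $\E_P\mathcal T'\ge cK^{-2/d}$ by \eqref{eq:quant}.
\end{proof}

\begin{proof}[Proof of (iii)]
Choose $T$ with $G(T)>0$. The function $\xi$ is $C^1$ and not constant. By a local change of variables, the image of $\nu(y)\,dy$ under $\xi$ dominates $c_0$ times Lebesgue measure on some interval $[\xi_0,\xi_0+\ell]$, with $c_0,\ell>0$. Choose $\omega:\M\to[0,1]$ so that the image of $\omega(y)\nu(y)\,dy$ is exactly this measure.

Divide the interval into consecutive pieces $I_0,\dots,I_K$ of length $h=\ell/(K+1)$. By counting dimensions, there are $a_0,\dots,a_K$ with $\max_n|a_n|=1$ such that
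\[
\psi(y)=\omega(y)\sum_{n=0}^Ka_n\chi_{I_n}(\xi(y))
\]
is orthogonal to every $\varphi_i$. Since $q_1(s,\cdot)$ is a linear combination of the $\varphi_i$, we have $\int\psi\,q_1(s,\cdot)=0$.

Put $\Theta(v)=\sum_na_nv^n$ and $\theta=G(T-s)$. Then
\[
\Big|\int\psi\,p_1(s,\cdot)\Big|=c_0e^{-T\norm\nu_1}\,|\Theta(e^{-h\theta})|\int_{I_0}e^{-\theta r}dr\ge ch\,|\Theta(e^{-h\theta})| .
\]
Integrate over $s$, using $|\psi|\le1$ and the boundedness of $g$. This gives
\[
\norm{P_T-Q_T}\ge ch\int_0^{G(T)}|\Theta(e^{-h\theta})|\,d\theta\ge c\int_{I}|\Theta(v)|\,dv,
\]
where $I=[e^{-hG(T)},1]$ has length $|I|\ge c/(K+1)$.

Expand $\Theta$ in the Legendre polynomials of the interval $I$. The $n$th coefficient is at most $(2n+1)|I|^{-1}\int_I|\Theta|$ in absolute value. Laplace's integral formula bounds the $n$th Legendre polynomial at a complex point $w$ by $(2|w|+1)^n$. After rescaling to $I$, it is therefore at most $(9/|I|)^n$ on the unit circle. By Cauchy's estimate,
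\[
1=\max_n|a_n|\le\max_{|v|=1}|\Theta(v)|\le(K+1)^2|I|^{-1}(9/|I|)^K\int_I|\Theta| .
\]
Combining the last two displays gives $\norm{P_T-Q_T}\ge\exp(-CK\log(K+1))$.
\end{proof}

\end{document}
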